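# A One-Inequality Analysis of Block OMP using Block RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

Block orthogonal matching pursuit (Block OMP) reconstructs a block sparse signal by selecting one block per step. Wang, Li, Zhang and Wang proved that it recovers every block $K$-sparse signal in $K$ steps when the block restricted isometry property (Block RIP) of order $K+1$ holds with constant $\delta<1/(2\sqrt K+1)$. In this paper we derive their theorem from a single chain of inequalities, which shows at once that the selected block is correct and that it has not been selected before. The only tools are the normal equations and the diagonalization of a symmetric matrix. With no extra work, the proof covers the whole range $\delta<1/\sqrt{K+1}$, which is known to be optimal.

## I. Introduction

Compressed sensing seeks a sparse signal $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\mathbf D\mathbf x$, where the $L\times N$ matrix $\mathbf D$ usually has far fewer rows than columns. Orthogonal matching pursuit (OMP) builds the support of $\mathbf x$ greedily, and the restricted isometry property (RIP) [1] is a standard hypothesis for its success. It was shown in [2] that the RIP of order $K+1$ with constant $\delta<1/(3\sqrt K)$ guarantees recovery of $K$-sparse signals in $K$ steps. A shorter argument [3, 4] gave $\delta<1/(\sqrt K+1)$, and an angle estimate [5] improved this slightly for matrices with unit columns. The sharp condition $\delta<1/\sqrt{K+1}$ was reached in [6] through an algebraic identity with a tuned parameter.

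For signals whose nonzero entries are grouped in blocks, the corresponding notions are the Block RIP [7] and Block OMP [8]. Wang, Li, Zhang and Wang [9, Theorem 1] adapted the method of [2] and proved exact recovery under the Block RIP of order $K+1$ with $\delta<1/(2\sqrt K+1)$. The sharp condition was later extended to blocks in [10] and [11].

The contribution of this paper is a simpler proof of the theorem of [9] and of its sharp form. The statements themselves are not new. The proofs in [2–6, 9, 10] compare the correlations of the residual with correct and incorrect blocks by way of a third quantity, the norm of the remaining signal or of the residual. We measure the correlation vector against its own norm instead. This removes the need for a separate estimate on the correct blocks, and it loses nothing in the constant.

Three ingredients are borrowed. The induction over the steps is the usual one for OMP [12, 3, 4]. Bounding the largest correlation from below by a root mean square is also standard; see, for example, [13]. Finally, Lemma 1 is a form of the classical Kantorovich bound on the angle through which a positive definite matrix can turn a vector [14, 15]. All three are proved here. What we have not seen elsewhere is their combination in inequality (6).

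Section II fixes the definitions. Section III contains the proof, followed by a comparison with the earlier ones. Section IV concludes.

*Notation:* Boldface letters stand for column vectors and matrices, $(\cdot)^T$ is the transpose, $\|\cdot\|_2$ is the Euclidean norm, and $|\Gamma|$ is the size of a set $\Gamma$. Throughout, $K\ge1$ is an integer.

## II. Background on block sparse signal reconstruction

This section recalls the signal model, the hypothesis on the matrix, and the algorithm, all as in [9].

### A. Block sparsity

Let $N=Md$. Split $\mathbf x\in\mathbb R^N$ into consecutive blocks $\mathbf x[1],\dots,\mathbf x[M]$ of length $d$, and split the columns of $\mathbf D$ in the same way. The block support of $\mathbf x$ is

$$\operatorname{supp}_B(\mathbf x)=\{i:\mathbf x[i]\neq\mathbf 0\},$$

and $\mathbf x$ is block $K$-sparse if this set has at most $K$ elements. For $\Gamma\subseteq\{1,\dots,M\}$, the subvector $\mathbf x|_\Gamma$ and the submatrix $\mathbf D_\Gamma$ consist of the blocks indexed by $\Gamma$.

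### B. Block RIP

The matrix $\mathbf D$ satisfies the Block RIP of order $k$ with constant $\delta\in(0,1)$ if

$$(1-\delta)\|\mathbf z\|_2^2\le\|\mathbf D\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2 \tag{1}$$

for every block $k$-sparse $\mathbf z$. The columns of $\mathbf D$ need not be normalized.

### C. Block OMP algorithm

The procedure is given in Algorithm 1. Ties may be broken in any way.

---

**Algorithm 1 Block OMP**

**input:** $\mathbf D$, $\mathbf y$, $K$

**initialize:** $\Lambda^0=\varnothing$, $\mathbf x^0=\mathbf 0$

**for** $l=0,\dots,K-1$

1. Compute the correlations $\mathbf h^l=\mathbf D^T(\mathbf y-\mathbf D\mathbf x^l)$.
2. Select an index $j$ maximizing $\|\mathbf h^l[j]\|_2$, and set $\Lambda^{l+1}=\Lambda^l\cup\{j\}$.
3. Let $\mathbf x^{l+1}$ minimize $\|\mathbf y-\mathbf D\mathbf w\|_2$ over all $\mathbf w$ with $\operatorname{supp}_B(\mathbf w)\subseteq\Lambda^{l+1}$.

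**output:** $\mathbf x^K$

---

## III. Analysis of Block OMP using one inequality

The analysis consists of one observation, one lemma and the theorem. The observation is that, when $\mathbf y=\mathbf D\mathbf x$,

$$\mathbf h^l=\mathbf D^T\mathbf D(\mathbf x-\mathbf x^l),\qquad \mathbf h^l[i]=\mathbf 0\ \text{ for } i\in\Lambda^l. \tag{2}$$

The first equality is step 1. The second is the set of normal equations of the least squares problem defining $\mathbf x^l$.

The lemma says that the correlations are close, relative to their own size, to a multiple of the error $\mathbf x-\mathbf x^l$.

**Lemma 1:** Let $\mathbf D$ satisfy the Block RIP of order $K+1$ with constant $\delta$. Let $\mathbf z\ne\mathbf 0$ have block support in a set $\Gamma$ with $|\Gamma|\le K+1$, and put $\mathbf h=\mathbf D^T\mathbf D\mathbf z$ and $c=1-\delta^2$. Then $\mathbf h|_\Gamma\neq\mathbf 0$ and

$$\big\|(\mathbf h-c\mathbf z)|_\Gamma\big\|_2\le\delta\,\big\|\mathbf h|_\Gamma\big\|_2. \tag{3}$$

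*Proof:* We have $\mathbf h|_\Gamma=\mathbf G\,\mathbf z|_\Gamma$ with $\mathbf G=\mathbf D_\Gamma^T\mathbf D_\Gamma$. By (1), each eigenvalue $\lambda$ of the symmetric matrix $\mathbf G$ lies in $[1-\delta,1+\delta]$. Hence $\mathbf G$ is invertible and $\mathbf h|_\Gamma\ne\mathbf 0$. Since $c=(1-\delta)(1+\delta)$,

$$(1-\delta)\lambda\le c\le(1+\delta)\lambda,\qquad\text{that is,}\qquad|\lambda-c|\le\delta\lambda. \tag{4}$$

Let $u_k$ be the coordinates of $\mathbf z|_\Gamma$ in an orthonormal eigenbasis of $\mathbf G$, with eigenvalues $\lambda_k$. Then

$$\big\|(\mathbf h-c\mathbf z)|_\Gamma\big\|_2^2=\sum_k(\lambda_k-c)^2u_k^2\le\delta^2\sum_k\lambda_k^2u_k^2=\delta^2\big\|\mathbf h|_\Gamma\big\|_2^2.\qquad\blacksquare \tag{5}$$

We can now prove the main result. Because $\sqrt{K+1}<2\sqrt K+1$, it contains Theorem 1 of [9].

**Theorem 1:** Let $\mathbf D$ satisfy the Block RIP of order $K+1$ with constant $\delta<1/\sqrt{K+1}$. Let $\mathbf x$ have $s\le K$ nonzero blocks, and let $\mathbf y=\mathbf D\mathbf x$. Then Block OMP gives $\mathbf x^l=\mathbf x$ for $s\le l\le K$. In particular, it recovers $\mathbf x$ exactly within $K$ steps.

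*Proof:* Let $S=\operatorname{supp}_B(\mathbf x)$. Suppose that $\Lambda^l$ is a proper subset of $S$, and let $j$ be the next index selected. The error $\mathbf z=\mathbf x-\mathbf x^l$ is nonzero and has block support in $S$. By (2), Lemma 1 applies with $\mathbf h=\mathbf h^l$ and $\Gamma=S\cup\{j\}$, and gives

$$\big\|\mathbf h[j]-c\,\mathbf z[j]\big\|_2\;\le\;\delta\,\big\|\mathbf h|_\Gamma\big\|_2\;<\;\frac{\|\mathbf h|_\Gamma\|_2}{\sqrt{K+1}}\;\le\;\big\|\mathbf h[j]\big\|_2. \tag{6}$$

The last inequality holds because $\mathbf h[j]$ is the largest of the at most $K+1$ blocks of $\mathbf h|_\Gamma$.

Comparing the two ends of (6), we see that neither $\mathbf z[j]$ nor $\mathbf h[j]$ can be zero. The first fact gives $j\in S$, and the second gives $j\notin\Lambda^l$ by (2). Starting from $\Lambda^0=\varnothing$, each step therefore adds a new element of $S$, until $\Lambda^s=S$.

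For $s\le l\le K$ we have $S\subseteq\Lambda^l$, so the least squares residual $\mathbf D(\mathbf x-\mathbf x^l)$ is zero. The vector $\mathbf x-\mathbf x^l$ has block support in $\Lambda^l$, and $|\Lambda^l|\le K$. Thus (1) gives $\mathbf x^l=\mathbf x$. $\blacksquare$

The proof is complete, and the rest of this section is commentary.

The number $c$ is the harmonic mean of $1-\delta$ and $1+\delta$, so it balances the relative error $|\lambda-c|/\lambda$ at the two ends of that interval. For the theorem of [9] even this choice is unnecessary. With $c=1$, the factor $\delta$ in (3) and (6) becomes $\delta/(1-\delta)$, and the hypothesis of [9] makes this less than $1/(2\sqrt K)<1/\sqrt{K+1}$.

The range in Theorem 1 cannot be enlarged. By [10, Theorem 2], for all $d,K\ge1$ and $1/\sqrt{K+1}\le\delta<1$, there are a matrix whose Block RIP constant of order $K+1$ is $\delta$ and a block $K$-sparse signal on which Block OMP may fail in $K$ steps. For $d=1$, Theorem 1 reduces to the recovery theorem of [6] for conventional OMP.

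We finish by comparing the argument with three earlier ones.

*The original proof.* The analysis in [9] uses four lemmas and two corollaries. It projects the columns of $\mathbf D$ away from the selected blocks, transfers the Block RIP to the projected matrix, and then locates a large block of the remaining signal. None of these steps appears above, and no result of [9] is used.

*The shortest earlier proof known to us.* The argument of [3] (see also [4]) is written for $d=1$ but carries over to blocks. It needs two different estimates. The first is

$$\|\mathbf h[i]\|_2\le\delta\|\mathbf z\|_2\qquad(i\notin S),$$

which [3] takes from the near-orthogonality lemma of [16]. Proving it takes about as much work as Lemma 1. The second is

$$(1-\delta)\|\mathbf z\|_2^2\le\sum_{i\in S}\langle\mathbf z[i],\mathbf h[i]\rangle\le\Big(\sum_{i\in S}\|\mathbf z[i]\|_2\Big)\max_{i\in S}\|\mathbf h[i]\|_2\le\sqrt K\,\|\mathbf z\|_2\max_{i\in S}\|\mathbf h[i]\|_2.$$

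It uses the RIP again, an expansion of $\|\mathbf D\mathbf z\|_2^2$, Hölder's inequality, and the comparison of the $l_1$ and $l_2$ norms. In (6), this whole estimate is replaced by the fact that a maximum is at least a root mean square. The two estimates together also reach only $\delta<1/(\sqrt K+1)$.

*The proofs of the sharp condition.* The argument of [6] keeps the Hölder and $l_1$–$l_2$ steps. It then introduces $t=\pm(\sqrt{K+1}-1)/\sqrt K$ and, for a unit vector $\mathbf z$ and a coordinate vector $\mathbf e_i$ outside the support, expands

$$\|\mathbf D(\mathbf z+t\mathbf e_i)\|_2^2-\|\mathbf D(t^2\mathbf z-t\mathbf e_i)\|_2^2$$

and applies the RIP to both terms. The block version in [10], which also treats noise, adds orthogonal projectors and a specially chosen unit vector inside the incorrect block. Inequality (6) reaches the same noiseless threshold without these constructions, and it reads the same for every block length.

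## IV. Conclusion

We have given a short, self-contained proof that Block OMP recovers every block $K$-sparse signal within $K$ steps under the Block RIP of order $K+1$ with $\delta<1/\sqrt{K+1}$. This includes the condition $\delta<1/(2\sqrt K+1)$ of [9]. The proof also explains the threshold. On the support together with the selected block, the correlation vector differs from a multiple of the error by at most a fraction $\delta$ of its norm, while the selected block has at least a fraction $1/\sqrt{K+1}$ of that norm. The error therefore cannot vanish on the selected block.
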